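# Decision Tree Boosting with a Size Exponent Independent of the Number of Branches

Claude

*Autonomous unpublished manuscript*

## Abstract

We study decision tree boosting with $K$-valued weak hypotheses for an $N$-class target. When a hypothesis with advantage $\gamma$ is always available, Hatano [7] proved that $(1/\log K)(1/\varepsilon)^{\log K/\gamma}$ steps give training error $\varepsilon$. We show that, under the same assumption, $K$ can be removed from the bound if a node may send several values of its hypothesis to one child.

For multiclass targets we construct a binary tree of size $(N/\varepsilon)^{O(\Lambda)}$, where $\Lambda=\ln^2M/(\gamma\ln\ln M)$ and $M=16+\min\{N,1/\gamma\}$. We prove that $\Lambda$ is the optimal order for an exponent that does not depend on $K$. For two classes we obtain $(1/\varepsilon)^{\kappa/\gamma+25}$, where the explicit constant $\kappa\approx1.017$ is best possible.

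## 1 Introduction

A boosting algorithm turns hypotheses that carry a little information about a target into an accurate classifier. Kearns and Mansour [9] showed that top-down decision tree learning is such an algorithm. Suppose that, under every distribution, some binary hypothesis removes a $\gamma$ fraction of the impurity of a binary target. Then $(1/\varepsilon)^{1/\gamma}$ splits bring the training error down to $\varepsilon$.

Takimoto and Maruoka [14] extended this to $N$ classes and $K$-valued hypotheses, with exponent $K/\gamma$. Hatano [7] reduced their exponent to $\log K/\gamma$. Mansour and McAllester [10], and the second part of [7], retain the exponent $1/\gamma$ by requiring an advantage of about $\gamma\log k$ from a $k$-valued hypothesis. In each of these analyses, a hypothesis with more values costs more.

We bound this cost independently of $K$. Our nodes ask questions of the form "$h(x)\in A$?", as CART [3] does for categorical attributes. The weak hypothesis assumption is unchanged. Put

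$$M=16+\min\{N,1/\gamma\},\qquad \Lambda=\frac{\ln^2M}{\gamma\,\ln\ln M}.$$

Writing $\mathsf H(u)=-u\ln u-(1-u)\ln(1-u)$, also put

$$m(u)=\sqrt{u(1-u)\mathsf H(u)},\qquad \kappa=\int_0^1m'(u)^2\,du .$$

Numerical integration gives $\kappa\approx1.017$. The proofs do not use this value.

<u>The bound of Hatano</u>

Training error $\varepsilon$ is reached with $(1/\log K)(1/\varepsilon)^{\log K/\gamma}$ nodes, each having $K$ branches.

<u>Our bounds</u>

(1) For all $N$ and $K$, it is reached with $(N/\varepsilon)^{O(\Lambda)}$ binary nodes (Theorem 5). For $K\ge2^M$ and $\gamma\le1/10$, an exponent of order $\Lambda$ is necessary (Theorem 7).

(2) For $N=2$ and all $K$, it is reached with $(1/\varepsilon)^{\kappa/\gamma+25}$ binary nodes (Theorem 10). No smaller constant can replace $\kappa$ (Theorem 11).

In particular, the exponent is bounded by a function of $\gamma$ alone, whatever $K$ and $N$ are. The lower bounds hold for every tree, however it is found.

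Grouping values is necessary for these improvements. If every node has $K$ branches, the exponent is at least $(1-o(1))\ln K/\gamma$ as $\gamma\to0$ (Theorem 11). So no sharper analysis of the earlier algorithm could give them.

Our algorithms are given $\gamma$, and we have not optimized the large absolute constants in (1). The bound of [7] remains better than (1) when $\log K$ is small compared with $\gamma\Lambda$. We do not determine the optimal multiclass exponent for every $K<2^M$.

The closest other work concerns quantization. Bhatt, Nazer, Ordentlich and Polyanskiy [1] and Pensia, Jog and Loh [11] show that $O(\log(1/\gamma))$ cells preserve a constant fraction of a squared Hellinger distance $\gamma$, while two cells may lose a logarithmic factor. Combined with [7], this gives the exponent $O(\log\log(1/\gamma)/\gamma)$ for two classes and the square-root impurity. Comparing classes in pairs would multiply a two-class exponent by $N-1$. Choromanska, Choromanski and Bojarski [5] analyze multiclass trees under a different assumption, which supplies balanced binary splits directly.

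We use several known ideas.

- Reducing the labels to a list of about $1/\gamma$ candidates, and then shortening the list repeatedly, follows Brukhim, Daniely, Mansour and Moran [4].
- Weighing the gain of a split against its entropy is the idea behind the gain ratio [12].
- We also use random codes for list decoding [6], sequential tests [15] and the comparison of experiments [2].
- The distributions in Theorem 7 are a multi-scale version of Shamir's hide-and-seek problem [13].

The main new steps are Lemma 6, which finds a question whose usefulness grows almost linearly with the number of competing classes, and Lemma 8, which constructs the impurity function for the matching lower bound.

## 2 Preliminaries

Let $f:X\to Y=\{1,\dots,N\}$ be the target, and let $H$ be a set of hypotheses $h:X\to[K]=\{1,\dots,K\}$. The *training error* of a classifier is its error under the uniform distribution on a finite sample $S$. Our upper bounds hold for any distribution $D$ on $S$. Throughout, $0<\varepsilon<1$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

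The first two definitions are those of [7, 14].

**Definition 1.** A *pseudo-entropy* is a concave function $G$ on the probability vectors $q\in[0,1]^N$ that vanishes exactly at the unit vectors and satisfies $1-\|q\|_\infty\le G(q)\le1$.

For $w\ge0$ write $|w|=\sum_iw_i$. Extend $G$ by $G(w)=|w|\,G(w/|w|)$ and $G(0)=0$. The extension is concave and superadditive.

Suppose that a distribution gives mass $w_i$ to class $i$, and that $h(x)$ has law $P_i$ within class $i$. The conditional $G$-entropy of $f$ given $h$ is then $\sum_zG(w\circ P(z))$, where $w\circ P(z)=(w_iP_i(z))_i$.

**Definition 2.** Let $0<\gamma\le1$. The pair $H,G$ satisfies the *$\gamma$-weak hypothesis assumption* if, for every distribution over $X$, some $h\in H$ satisfies

$$\sum_{z\in[K]}G(w\circ P(z))\le(1-\gamma)\,G(w).\tag{1}$$

All our upper bounds are proved under this assumption.

**Definition 3.** In a *grouping tree*, each internal node carries some $h\in H$ and a partition of $[K]$ into at least two groups, one for each child. The tree is *plain* if all groups are singletons. A *test* is a question "$h(x)\in A$?".

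A node with $b$ groups can be replaced by $b-1$ tests. Thus every grouping tree can be made binary without changing its leaves.

A class is *present* at a node if it reaches the node with positive probability. At a given node, $P_i$ denotes the law of $h(x)$ among the examples of class $i$ that reach it.

**Fact 1.**

1. At any node, and for any $w\ge0$ supported on the present classes, some $h\in H$ satisfies (1).
2. The function $F(w)=|w|-G(w)$ satisfies $0\le F(w)\le\|w\|_\infty$ and $F(w+v)\le F(w)+\|v\|_\infty$ for all $w,v\ge0$.

For the first item, apply Definition 2 after reweighting the classes at the node. The second follows from Definition 1 and superadditivity.

**Definition 4.** Let $s(\varepsilon)$ be the least number of leaves that suffices for a grouping tree of training error at most $\varepsilon$, on every instance $(X,f,H,G,S)$ that satisfies the assumption with parameters $N,K,\gamma$. The *optimal exponent* is

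$$\chi(N,K,\gamma)=\limsup_{\varepsilon\to0}\frac{\ln s(\varepsilon)}{\ln(1/\varepsilon)} .$$

Define $\chi_{\rm plain}$ in the same way for plain trees.

For the lower bounds we use an *ideal problem*, specified by distributions $(P_i)_{i\in Y_0}$ on $[K]$, where $Y_0\subseteq Y$. A class $i$ is drawn uniformly from $Y_0$, and the values $h_1,h_2,\dots$ are drawn independently from $P_i$.

**Lemma 1.** Suppose that the $P_i$ have rational probabilities and satisfy (1) for all $w\ge0$ supported on $Y_0$. For every $s$ and $\varepsilon$, there is an instance satisfying the $\gamma$-weak hypothesis assumption on which each tree with at most $s$ leaves has training error within $\varepsilon$ of its ideal error.

*Proof.* Let $n\ge s^2/\varepsilon$ be a common denominator of the probabilities. Let $X$ consist of the pairs $(i,x)$ such that $i\in Y_0$ and $x\in[K]^n$ has empirical distribution exactly $P_i$. Put $f(i,x)=i$ and $h_t(i,x)=x_t$. The sample lists $X$ with multiplicities that are constant within each class and make the classes equally likely.

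Under any distribution on $X$, the law of $h_t$ within class $i$, averaged over $t$, equals $P_i$. By concavity, some $h_t$ satisfies (1).

A tree with at most $s$ leaves involves fewer than $s$ coordinates. Within each class, these are drawn without replacement from an urn of size $n$. Their law is therefore within total variation distance $s^2/n$ of independent sampling. □

Consequently, if all trees with at most $s$ leaves have ideal error at least $s^{-1/x-o(1)}$ as $s\to\infty$, then $\chi\ge x$.

Both our lower bounds use $P_i(z)=(1+\phi_i(z))/K$, where $\phi_i$ has mean zero under the uniform distribution $P_0$. Each leaf $\ell$ is a product set $\prod_tA_t$. Hence

$$\frac{P_i(\ell)}{P_0(\ell)}=\prod_t\bigl(1+\mathbb E_0[\phi_i(h_t)\mid\ell]\bigr),\qquad \mathbb E_0\ln\frac1{P_0(\ell)}\le\ln s .\tag{2}$$

## 3 Learning Multiclass Decision Trees

The algorithm of [14] repeatedly replaces the leaf of largest weighted $G$-entropy by a $K$-way node of largest gain. The bound that we improve is the following.

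**Theorem 2 (Hatano [7]).** Under the $\gamma$-weak hypothesis assumption, that algorithm has training error at most $\varepsilon$ after $t\ge(1/\log K)(1/\varepsilon)^{\log K/\gamma}$ steps.

Our algorithm, shown in Figure 1, keeps a list of candidate classes at each leaf. A tree *misses* an example if its class is not on the list of its leaf.

To *refine* a leaf, we condition on the examples that reach it and are not missed, and attach a tree with shorter lists. A leaf with no such examples is left alone. The number $k_0$ is a sufficiently large absolute constant.

```
LISTDOWN(S, ε, γ)
begin
  δ ← ε/N;  k ← N;  T ← one leaf with list Y;
  if k > 8/γ then
    refine the leaf by Lemma 3;  k ← ⌊8/γ⌋;
  while k ≥ k₀ do
    refine every leaf by Lemma 4;  k ← ⌊2k/(ln k)^(1/4)⌋;
  while k ≥ 2 do
    at every leaf listing at least two classes, choose two of them,
      attach a tree separating them with error δ (Theorem 10),
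      and delete at each new leaf the one that is not predicted;
    k ← k − 1;
  output T, predicting the listed class, if any, at each leaf;
end.
```

Figure 1: Algorithm **LISTDOWN**

### 3.1 Our Analysis

The first refinement removes the dependence of the exponent on $N$.

**Lemma 3.** For $0<\delta\le1/N$, there is a tree with lists of size at most $8/\gamma$ and miss probability at most $\delta$, whose number of leaves $s$ satisfies

$$\ln s=O\bigl(\gamma^{-1}\ln(2/\gamma)\ln(1/\delta)\bigr).$$

*Proof.* Put $n=\lceil8\gamma^{-1}\ln(1/\delta)\rceil$ and $B=\lceil(2e/\gamma)^2\rceil$.

Under any distribution, take $h$ as in (1) and predict the most likely class for each of its values. By Definition 1, this classifier has error at most $1-\gamma$. Choose such classifiers $g_1,\dots,g_n$ successively. For $g_t$, use the distribution proportional to $D(x)2^{-c_{t-1}(x)}$, where $c_t(x)$ counts the correct predictions among $g_1(x),\dots,g_t(x)$. Then $\mathbb E_D2^{-c_n}\le(1-\gamma/2)^n$, so

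$$\Pr_D[c_n<\gamma n/2]\le(2/e)^{\gamma n/2}\le e^{-\gamma n/8}\le\delta .$$

Given maps $\pi_t:Y\to[B]$, let the tree ask for $z_t=\pi_t(g_t(x))$ for $t=1,\dots,n$. This is a grouping tree with at most $B^n$ leaves. At the leaf $z$, list the classes $y$ for which $\pi_t(y)=z_t$ holds at least $\gamma n/2$ times. The miss probability is at most $\delta$.

Now choose all values $\pi_t(y)$ independently and uniformly. For a fixed $z$, the classes are listed independently, each with probability at most $(2e/(\gamma B))^{\gamma n/2}\le B^{-\gamma n/4}$. Also $N\le B^{\gamma n/8}$. For an integer $l>8/\gamma$, the probability that some list contains $l$ classes is at most

$$B^n\bigl(NB^{-\gamma n/4}\bigr)^l<1 .$$

Hence suitable maps exist. □

The main refinement is the following. Its proof occupies Section 3.2.

**Lemma 4.** Suppose that at most $k$ classes occur, where $k\ge k_0$, and let $0<\delta\le1/k$. There is a tree with lists of size at most $2k/(\ln k)^{1/4}$ and miss probability at most $\delta$, whose number of leaves $s$ satisfies

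$$\ln s=O\Bigl(\bigl(\gamma^{-1}+k\sqrt{\ln k}\bigr)\ln k\,\ln(1/\delta)\Bigr).$$

**Theorem 5.** There is an absolute constant $C$ such that, for all $N$, $K$ and $G$, under the $\gamma$-weak hypothesis assumption, **LISTDOWN** yields a binary grouping tree with training error at most $\varepsilon$ and at most $(N/\varepsilon)^{C\Lambda}$ leaves.

*Proof.* Every round decreases $k$, so there are fewer than $N$ rounds. Each adds at most $\delta=\varepsilon/N$ to the miss probability. This proves the error bound.

The bounds on the numbers of leaves multiply over the rounds. We therefore add their logarithms, in units of $\ln(1/\delta)$.

Lemma 3 is used only when $N>8/\gamma$, and then it contributes $O(\gamma^{-1}\ln M)$. The last loop has fewer than $k_0$ rounds. It contributes $O(1/\gamma)$ by Theorem 10, whose proof is independent of this section.

Let $k_1>k_2>\cdots$ be the values of $k$ in the middle loop. For large $k_0$ we have $k_{t+1}\le k_t/2$ and $\ln k_t-\ln k_{t+1}\ge\frac15\ln\ln k_t$. Since $x/\ln x$ increases for $x>e$,

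$$\sum_t\ln k_t\le\frac{5\ln k_1}{\ln\ln k_1}\sum_t(\ln k_t-\ln k_{t+1})\le\frac{5\ln^2k_1}{\ln\ln k_1}.$$

Moreover, $k_1\le\min\{N,8/\gamma\}$, so

$$\sum_tk_t\ln^{3/2}k_t\le16\gamma^{-1}\ln^{3/2}k_1 .$$

By Lemma 4, the middle loop contributes $O(\Lambda)$. □

### 3.2 Elimination Game

We prove Lemma 4. Put $\rho=\sqrt{\ln k}$. The assumption remains true when $\gamma$ is decreased, so we replace $\gamma$ by $\min\{\gamma,1/(\rho k)\}$. Let

$$\eta=\frac{c\gamma}{\ln k},$$

where $c>0$ is a small absolute constant. It now suffices to obtain $\ln s=O(\eta^{-1}\ln(1/\delta))$.

**Lemma 6.** Let $A$ be a set of classes present at a node, with $\sqrt k\le|A|\le k$. Give them weights $\theta_i\in[1,\rho]$, and put $\Theta=\sum_{i\in A}\theta_i$ and $\sigma=\eta\Theta$. There are classes $i,j\in A$ and a test, answered "yes" with probability $a$ in class $i$ and $b$ in class $j$, such that

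$$a\ge\eta,\qquad b\le(1-\lambda)a,\qquad\text{where }\ \lambda=\sqrt{\frac{\sigma\ln(e/a)}{\min\{\theta_i,\theta_j\}}}\le\frac12 .$$

*Proof.* We have $\sigma\le c/\ln k$ and $\Theta\le k^2$. Thus

$$\sigma\ln(e/\eta)\le\sigma\ln(e/\sigma)+2c\le1/4$$

for small $c$. So $\lambda\le1/2$ holds whenever $a\ge\eta$.

Suppose that no such test exists. We first show that all likelihood ratios are concentrated. We then find class masses for which no hypothesis satisfies (1).

*Step 1: likelihood ratios.* Let $o\in A$ have the largest weight. Fix any $h\in H$, and let $\mathbb E$ denote expectation under $P_o$. For $i\in A$, put $\beta_i=\sigma/\theta_i\ge\eta$ and $R_i=P_i/P_o\in[0,\infty]$, with $0/0=1$.

Let $t_i$ be the largest $t\in[1,\infty]$ with $P_i(R_i\ge t)\ge\eta$. If there is none, let $t_i=1$. In either case $P_i(R_i>t_i)<\eta$. Put $R_i'=\min\{R_i,t_i\}$.

For real $0<y\le t_i-1$, consider the test $\{R_i\ge1+y\}$ for the pair $(i,o)$. It has $a\ge\eta$ and $b\le a/(1+y)$. Our supposition gives $y/(1+y)<\lambda\le1/2$. Hence $y<1$ and $y/2<\sqrt{\beta_i\ln(e/a)}$. It follows that $R_i'\le2$ and, for all $y>0$,

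$$P_o(R_i'\ge1+y)\le e^{1-y^2/(4\beta_i)} .$$

In the same way, the test $\{R_i\le1-y\}$ for the pair $(o,i)$ gives

$$P_o(R_i'\le1-y)\le\max\{\eta,\ e^{1-y^2/\beta_i}\}.$$

The choice of $t_i$ and Proposition 13 (see the Appendix) now yield, for every $p\ge0$,

$$1-\eta\le\mathbb ER_i'\le1,\qquad \mathbb E(R_i'-1)^2\le28\beta_i,\qquad \mathbb E(R_i')^p\le e^{18\beta_ip^2}.\tag{3}$$

*Step 2: class masses.* Put $p=10\ln k$. For small $c$ we have $18\beta_ip\le1/10$. For $w\ge0$ supported on $A$, write $x_i=w_i/\theta_i$ and define

$$\Psi(w)=\sum_{i\in A}\theta_i\left[\Bigl(\frac{x_i}3\Bigr)^p+\frac{20\rho}{\Theta}(1-x_i)_+^2\right].$$

By Fact 1, $F-\Psi$ is bounded above. Fix a $w$ at which it is within $\sigma$ of its supremum. Comparison with the point $\theta$ gives

$$\Psi(w)\le F(w)+\Theta3^{-p}+\sigma\le\rho\max_ix_i+1 .$$

For $x\ge4$ we have $(x/3)^p\ge xk^2/4>\rho x+1$. Therefore all $x_i<4$, and $\Psi(w)\le5\rho$.

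The quadratic part of $\Psi$ and the Cauchy–Schwarz inequality then give $\sum_i\theta_i(1-x_i)_+\le\Theta/2$. Thus $|w|\ge\Theta/2$, and

$$G(w)\ge\Theta/2-4\rho\ge\Theta/4 .$$

By Fact 1, some hypothesis satisfies

$$\sum_zF(w\circ P(z))\ge F(w)+\gamma\Theta/4.\tag{4}$$

*Step 3: contradiction.* For this hypothesis, define a random vector $w'$ by

$$w_i'=\begin{cases}w_iR_i'\,e^{-18\beta_ip}&\text{if }x_i\ge2,\\ w_iR_i'&\text{if }x_i<2.\end{cases}$$

Replacing $P_i(z)$ by $P_o(z)R_i'(z)$ in (4) removes total mass at most $\eta|w|\le4\sigma$. Also,

$$0\le w_iR_i'-w_i'\le8\theta_i\cdot18\beta_ip=144\sigma p .$$

Fact 1 and the choice of $w$ therefore give

$$\sum_zF(w\circ P(z))\le\mathbb EF(w')+O(\sigma p)\le F(w)+\mathbb E\Psi(w')-\Psi(w)+O(\sigma p).\tag{5}$$

Consider the $p$-th power terms of $\Psi$. If $x_i\ge2$, the expectation of the term does not increase, by (3). If $x_i<2$, it increases by at most

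$$\theta_i(2/3)^p\cdot18\beta_ip^2e^{p/10}\le18\sigma p^2k^{-3}.$$

These increases sum to $O(\sigma)$.

Next let $g(x)=(1-x)_+^2$. We have $g(y)\le g(x)+g'(x)(y-x)+(y-x)^2$ and $|g'|\le2$ on $[0,\infty)$. If $x_i<2$, then (3) gives $\mathbb Eg(x_iR_i')-g(x_i)=O(\beta_i)$. If $x_i\ge2$, then $w_i'/\theta_i\ge R_i'$, so $\mathbb Eg(w_i'/\theta_i)\le28\beta_i$. The quadratic part of $\Psi$ thus increases by at most $O(\rho\sigma|A|/\Theta)=O(\rho\sigma)$.

Combining (4) and (5) gives $\gamma\Theta/4\le C'\sigma\ln k=C'c\gamma\Theta$, where $C'$ does not depend on $c$. This is false for small $c$. □

We use these tests in a betting game. Each class bets against being the true class, and it is discarded if it wins too much. Put

$$r=\sqrt\rho=(\ln k)^{1/4},\qquad \alpha=\frac{\ln r}{\ln(1/\delta)}\le1 .$$

**Elimination Game**

- Each class has a capital $V_i$, initially $1$, and a weight $\theta_i=rV_i^{-\alpha}$. It is *active* at a node if it is present there and $\delta<V_i<1/\delta$. Active classes have weights in $[1,\rho]$.
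- A node with at most $k/r$ active classes is a leaf. Its list consists of the active classes and those with $V_i\le\delta$.
- At any other node, apply Lemma 6 to the active classes and ask the resulting test. Let $\xi\in\{0,1\}$ be the answer, let $\theta_*=\min\{\theta_i,\theta_j\}$, and put
$$\Delta_i=\frac\lambda{20}(a-\xi),\qquad \Delta_j=\frac\lambda{20}\Bigl(1+\frac\lambda2\Bigr)\bigl(\xi-(1-\lambda)a\bigr).$$
For $l\in\{i,j\}$, multiply $V_l$ by $1+\theta_*\Delta_l/\theta_l$.

*Proof of Lemma 4.* For both answers we have $|\Delta_l|\le1/10$ and

$$\Delta_i+\Delta_j\ge\frac{\lambda^2(\xi+a)}{40},\qquad \Delta_i^2+\Delta_j^2\le\frac{3\lambda^2(\xi+a)}{400}.$$

Give the "yes" edge length $d=\ln(e/a)$ and the "no" edge length $d=a$. For $|x|\le1/10$ we have $(1+x)^{-\alpha}\le1-\alpha x+2\alpha x^2$. Hence, along either edge, $\theta_i+\theta_j$ decreases by at least

$$\frac{\alpha\theta_*\lambda^2(\xi+a)}{100}\ge\frac{\alpha\eta\Theta d}{100}.\tag{6}$$

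*Size.* An inactive class never becomes active again. By (6), the active weight $\Theta$ is multiplied by at most $e^{-\alpha\eta d/100}$ along each edge. It starts at no more than $rk$ and exceeds $k/r$ at each internal node. So the distance $d(v)$ from the root to an internal node $v$ satisfies

$$d(v)\le\frac{200\ln r}{\alpha\eta}=\frac{200\ln(1/\delta)}\eta .$$

The two edges leaving a node satisfy $\sum e^{-d}=a/e+e^{-a}\le1-a/4\le1-\eta/4$. Telescoping over any finite initial part of the tree gives

$$\sum_{v\text{ internal}}e^{-d(v)}\le4/\eta .$$

Thus the tree is finite and has at most $(4/\eta)\delta^{-200/\eta}$ internal nodes, as required.

*Lists.* By (6), the total weight of all classes never exceeds $rk$. A class with $V_i\le\delta$ has weight at least $r^2$, so there are at most $k/r$ such classes. Each list therefore has size at most $2k/r$.

*Misses.* In class $i$ the variable $\Delta_i$ has mean zero, and in class $j$ the variable $\Delta_j$ has nonpositive mean. Hence the capital of the true class is a nonnegative supermartingale. An example is missed only if this capital ends at $1/\delta$ or more, which has probability at most $\delta$. □

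### 3.3 A Matching Lower Bound

**Theorem 7.** If $N\ge2$, $\gamma\le1/10$ and $K\ge2^M$, then $\chi(N,K,\gamma)=\Omega(\Lambda)$.

Let $L$ be a large integer with $16^L\le N$, and let $0<\tau\le16^{-L}$. Take disjoint blocks of classes $B_1,\dots,B_J$, where

$$J=\Bigl\lfloor\frac L{5\log_2L}\Bigr\rfloor,\qquad |B_j|=k_j=4^LL^{5j}\le8^L .$$

Their union $Y_0$ has size $N_0\le16^L$. Give all classes $i\in B_j$ a common rational bias $\omega_i>0$ with

$$\tau k_j/L\le\omega_i^2\le2\tau k_j/L .$$

Then $\sqrt\tau\le\omega_i\le1/L$. A hypothesis takes values $\xi\in\{-1,1\}^{Y_0}$, with

$$P_i(\xi)=2^{-N_0}(1+\omega_i\xi_i).$$

**Lemma 8.** There is an absolute constant $c_1>0$ such that, for all large $L$, some pseudo-entropy satisfies (1) for these distributions with advantage $c_1\tau$, for every $w\ge0$ supported on $Y_0$.

*Proof.* We first define the function. Let the $U_i$ be independent, with $\ln U_i$ uniform on $[-1,0]$. Independently, let $A_r$ contain each class independently with probability $2^{-r}$. With an empty maximum read as zero, define

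$$a_j(q)=\max_{i\in B_j}q_i,\qquad \Phi_j(q)=\frac1L\sum_{r=2}^{L+1}\mathbb E\max_{i\in A_r\cap B_j}U_iq_i ,$$

$$Q_1=\frac1L\sum_ja_j^{1+1/L},\qquad Q_2=\max_j\Bigl[\Phi_j+\sum_{l>j}\frac L{k_l}\sum_{i\in B_l}q_i\ln q_i\Bigr].$$

Both $Q_1$ and $Q_2$ are convex and lie between $0$ and $\|q\|_\infty$. For $Q_2\ge0$, use the term $j=J$. With $Q=(Q_1+Q_2)/2$, it follows that

$$G(q)=(1-\|q\|_\infty)^{1/4}(1-Q(q))^{1/2}$$

is a pseudo-entropy.

Fix a prior $q$ on $Y_0$, and let $q'$ be the posterior after observing $\xi$. For convex $\phi$, put $\Gamma(\phi)=\mathbb E\phi(q')-\phi(q)\ge0$. Observing only part of $\xi$ cannot increase $\Gamma(\phi)$. Also, $\Gamma$ of a maximum is at least $\Gamma$ of any term that attains the maximum at $q$. By Cauchy–Schwarz,

$$\bigl(\mathbb EG(q')\bigr)^2\le\mathbb E\sqrt{1-\|q'\|_\infty}\cdot\bigl(1-Q(q)-\Gamma(Q)\bigr).\tag{7}$$

If only $\xi_i$ is observed, the posterior probability of $i$ is $q_i(1\pm\omega_i)/(1\pm\omega_iq_i)$, with probabilities $(1\pm\omega_iq_i)/2$. When some $q_i>1/2$, this gives

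$$\mathbb E\sqrt{1-\|q'\|_\infty}\le\sqrt{1-q_i}\;\frac{\sqrt{1+\omega_iq_i}+\sqrt{1-\omega_iq_i}}2\le\sqrt{1-q_i}\,(1-\tau/32),$$

and (7) proves the claim.

Assume from now on that all $q_i\le1/2$. By (7) and Jensen's inequality, it suffices to show $\Gamma(Q)=\Omega(\tau)$.

The posterior probability just described is at most $2q_i$ and has variance at least $\omega_i^2q_i^2/4$. Bounding second derivatives from below on $(0,2q_i]$, we obtain

$$\Gamma(q_i\ln q_i)\ge\frac{\omega_i^2q_i}{16},\qquad\text{and}\qquad \Gamma\bigl(q_i^{1+1/L}\bigr)\ge\frac{\omega_i^2q_i}{128L}\ \text{ if }q_i\ge8^{-L}.\tag{8}$$

If some $a_j\ge L^3/k_j$, the second inequality gives $\Gamma(Q_1)\ge\tau/128$. We may therefore also assume that $a_j<L^3/k_j$ for every $j$.

Let $\mu_j$ be the mass of $B_j$, and call $j$ *heavy* if $\mu_j\ge1/L$. The heavy blocks have total mass at least $1-J/L\ge1/2$. We claim that each heavy $j$ satisfies

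$$\Phi_j(q)\ge\frac1{11Lk_j},\qquad \Gamma(\Phi_j)=\Omega(\tau\mu_j).\tag{9}$$

Assume (9) for the moment. For a heavy $j<J$, the $j$-th bracket in $Q_2$ is at least $(L^4/11-3L^2)/k_{j+1}$, because $\ln N_0\le3L$. Every later bracket is below $L^3/k_{j+1}$. So a maximizing index $j^*$ is no larger than any heavy index. By (8) and (9),

$$\Gamma(Q_2)\ge\Gamma(\Phi_{j^*})+\frac\tau{16}\sum_{l>j^*}\mu_l=\Omega(\tau).$$

It remains to prove (9). Fix a heavy block $B_j$ with bias $\omega$, and let all class indices range over it.

At least $k_j/(2L^4)\ge2^{L+2}$ entries satisfy $q_i\ge\mu_j/(2k_j)$. Put $y=\mu_j/(2ek_j)$. By continuity, there are levels $a_j\ge y_2>\dots>y_{L+2}\ge y$ such that

$$\sum_i\Pr[U_iq_i\ge y_r]=2^r .$$

With probability at least $1-1/e$, some $i\in A_r$ has $U_iq_i\ge y_r$. Hence $\Phi_j\ge y/2$, which gives the first part of (9).

For the second part, fix $A_r$ and the $U_i$. By homogeneity, the expected value of $\max_{i\in A_r}U_iq_i'$ is the mean of $\max_{i\in A_r}U_iq_i(1+\omega\xi_i)$ over uniform signs. Suppose that the two largest values $x\ge x'$ of $U_iq_i$ in $A_r$ satisfy $x'\ge e^{-\omega}x$. Then the expected increase of the maximum is at least

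$$\tfrac14\bigl(x'(1+\omega)-x(1-\omega)\bigr)\ge\omega x/8.\tag{10}$$

We show that such near ties are frequent. Put $g_r=\ln(y_r/y_{r+1})$. Since $\sum_rg_r\le\ln(2eL^4)$, at least $L/2$ of the indices $r$ have $g_r\le1$. Call these *good*.

For a good $r$, divide $[y_{r+1},y_r)$ into $n_r=\lceil g_r/\omega\rceil\le2/\omega$ intervals $I$ of logarithmic length at most $\omega$. The probabilities $p_{iI}=\Pr[U_iq_i\in I]$ are at most $\omega$ and sum to $2^r$. By Cauchy–Schwarz and $r\ge2$,

$$\sum_I\sum_{i<i'}p_{iI}p_{i'I}\ge\frac12\Bigl(\frac{4^r}{n_r}-2^r\omega\Bigr)\ge\frac{4^r}{4n_r}.$$

Consider the event that $i,i'\in A_r$, both of their values lie in $I$, and no other member of $A_r$ has value at least $y_{r+1}$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, its probability is at least $4^{-r}p_{iI}p_{i'I}/16$. These events are disjoint, so their union has probability at least $1/(64n_r)$. By (10),

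$$\Gamma(\Phi_j)\ge\frac{\omega^2}{512L}\sum_{r\text{ good}}\frac{y_{r+1}}{\omega+g_r}.$$

Finally, $g\le2(1-e^{-g})$ on $[0,1]$, so

$$\sum_{r\text{ good}}\frac{\omega+g_r}{y_{r+1}}\le\frac{L\omega}y+2\sum_r\Bigl(\frac1{y_{r+1}}-\frac1{y_r}\Bigr)\le\frac3y .$$

By Cauchy–Schwarz, the sum of the reciprocals of these terms is at least $L^2y/12$. Therefore $\Gamma(\Phi_j)=\Omega(\omega^2Ly)=\Omega(\tau\mu_j)$. □

*Proof of Theorem 7.* If $M$ is below an absolute constant, then $\Lambda=O(1/\gamma)$, and Theorem 11 with two-valued hypotheses suffices.

Otherwise put $\tau=\gamma/c_1$, where we may assume $c_1\le1$. Let $L$ be the largest integer with $16^L\le\min\{N,1/\tau\}$. Then $L=\Theta(\ln M)$ and $2^{N_0}\le K$. Moreover,

$$W:=\sum_{i\in Y_0}\omega_i^{-2}\ge\frac{JL}{2\tau}=\Omega(\Lambda).$$

Consider a tree $T$ with at most $s$ leaves in the ideal problem. Let $\bar\xi_{t,i}$ be the mean under $P_0$ of the $i$-th sign of $h_t$, given the leaf. Let $D_i=\mathbb E_0\ln(P_0(\ell)/P_i(\ell))$. Use (2), the identity $\mathbb E_0\bar\xi_{t,i}=0$, and $-\ln(1+x)\le-x+x^2$ for $|x|\le1/2$. This gives

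$$D_i\le\omega_i^2\,\mathbb E_0\sum_t\bar\xi_{t,i}^2 .$$

Subadditivity of entropy and Pinsker's inequality give the standard bound $\sum_{t,i}\bar\xi_{t,i}^2\le2\ln(1/P_0(\ell))$ for any subset $\ell$ of a Boolean cube; see [8]. Hence

$$\sum_i\omega_i^{-2}D_i\le2\ln s .$$

The classes with $D_i\le4(\ln s)/W$ thus carry at least half of $W$, so there are at least two of them. One of them satisfies $P_0(T\ne i)\ge1/2$. For this class, the data processing inequality gives

$$D_i\ge\tfrac12\ln\frac1{P_i(T\ne i)}-\ln2 .$$

The ideal error is therefore at least $s^{-8/W}/(4N_0)$. Lemmas 1 and 8 give $\chi\ge W/8$. □

## 4 Learning Two-Class Decision Trees

Now suppose that only two classes, $1$ and $2$, occur under $D$. The pseudo-entropy $G$ is still arbitrary. Define $\beta$ and $p$ by

$$\frac1\beta=\frac\kappa\gamma+25,\qquad p=\frac1{1+\beta}.$$

A node at which the two classes have masses $w_1,w_2$ has *weight* $W=2\sqrt{w_1w_2}$. The algorithm in Figure 2 chooses tests by the $p$-th powers of these weights. This criterion accepts a smaller gain from an unbalanced test than from a balanced one.

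```
PAIRDOWN(D, ε, γ)
begin
  T ← one leaf;
  while some leaf ℓ has weight greater than (2ε)^(1/(1−p)) do
    choose a test at ℓ minimizing (W_yes)^p + (W_no)^p;
    replace ℓ by this test;
  output T, with the majority class at each leaf;
end.
```

Figure 2: Algorithm **PAIRDOWN**

### 4.1 Our Analysis

The following lemma is proved in Section 4.2.

**Lemma 9.** At any node where both classes are present, there is a test whose "yes" probabilities $a,b$ in the two classes satisfy

$$(ab)^{p/2}+\bigl((1-a)(1-b)\bigr)^{p/2}\le1-\beta^4 .$$

**Theorem 10.** For all $K$ and $G$, under the $\gamma$-weak hypothesis assumption, **PAIRDOWN** stops after at most $(1/\varepsilon)^{\kappa/\gamma+25}$ steps, with error at most $\varepsilon$.

*Proof.* The root has weight at most $1$. By Lemma 9, at every stage,

$$\sum_{\ell\text{ leaf}}W_\ell^p+\beta^4\sum_{v\text{ internal}}W_v^p\le1 .$$

Each internal node has $W_v^p>(2\varepsilon)^{p/(1-p)}=(2\varepsilon)^{1/\beta}$. The number of steps is therefore at most $\beta^{-4}(2\varepsilon)^{-1/\beta}$. This is at most $\varepsilon^{-1/\beta}$, since $x^4\le2^x$ for $x\ge16$.

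At termination, the error is at most

$$\tfrac12\sum_\ell W_\ell\le\tfrac12\max_\ell W_\ell^{1-p}\le\varepsilon .\qquad\square$$

### 4.2 Finding a Test

We first record some properties of $m$. It is symmetric about $1/2$. It is concave, being the geometric mean of two concave functions. Hence, for $0<u\le1/2$,

$$0\le m'(u)\le m(u)/u\le\sqrt{\ln(e/u)}.\tag{11}$$

It follows that $\int_0^1(m')^4\le2\int_0^{1/2}\ln^2(e/u)\,du<9$. By Cauchy–Schwarz, $\kappa\ge4m(1/2)^2=\ln2$.

*Proof of Lemma 9.* For a test, put $u=(a+b)/2$ and $d=(a-b)/2$. Define the concave function

$$\varphi(u)=\min\{u,\ 1-u,\ \sqrt{2\beta}\,m(u)+\beta^2\}.$$

We show first that some test has $d>\varphi(u)$, and then that any such test satisfies the lemma.

*Step 1: a comparison variable.* Let $Z^*=\varphi'(U)$, with $U$ uniform on $(0,1)$. This variable is symmetric and lies in $[-1,1]$. Put $B=\mathbb E\sqrt{1-(Z^*)^2}$.

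Since $\beta<1/25$, we have $2\beta\ln(e/(4\beta^2))\le1/2$. By (11), on $[4\beta^2,1-4\beta^2]$ the third term attains the minimum in $\varphi$, and $(\varphi')^2=2\beta(m')^2\le1/2$. Using $1-\sqrt{1-x}\le x/2+x^2/4$ on $[0,1/2]$, we get

$$1-B\le8\beta^2+\kappa\beta+9\beta^2<\gamma.\tag{12}$$

The last inequality holds because $\gamma=\kappa\beta+25\beta\gamma\ge\kappa\beta+25\kappa\beta^2$ and $25\ln2>17$.

*Step 2: existence of the test.* Suppose that every test has $d\le\varphi(u)$. For $h\in H$, consider $Z=(P_1-P_2)/(P_1+P_2)$ as a random variable under $(P_1+P_2)/2$. For each real $y$, the test $\{Z>y\}$ gives

$$\mathbb E(Z-y)_+=d-yu\le\max_v\,(\varphi(v)-yv)=\mathbb E(Z^*-y)_+ .$$

Both variables have mean zero. Thus $Z$ is dominated by $Z^*$ in the convex order, that is, $\mathbb Eg(Z^*)\le\mathbb Eg(Z)$ for every concave $g$ on $[-1,1]$.

Apply this to $g(z)=G(w_1(1+z),w_2(1-z))$ and to the hypothesis supplied by Fact 1. For every $w\ge0$ we obtain

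$$\mathbb E\,G\bigl(w_1(1+Z^*),w_2(1-Z^*)\bigr)\le(1-\gamma)G(w).$$

Iterate from $w=(1,1)$ with independent copies $Z_1,\dots,Z_n$ of $Z^*$. By Definition 1,

$$\mathbb E\min\Bigl\{\prod_t(1+Z_t),\ \prod_t(1-Z_t)\Bigr\}\le2(1-\gamma)^n .$$

Reweight the law of each copy by the density $\sqrt{1-z^2}/B$. The left side becomes

$$B^n\,\widetilde{\mathbb E}\exp\Bigl(-\Bigl|\sum_t\operatorname{artanh}Z_t\Bigr|\Bigr).$$

Under the new law, the summands are independent and symmetric, with a finite variance $v_0$. By Jensen's inequality, the expression is at least $B^ne^{-\sqrt{v_0n}}$. Letting $n\to\infty$ gives $B\le1-\gamma$, contrary to (12).

*Step 3: the inequality.* Take a test with $d>\varphi(u)$. Since $d\le\min\{u,1-u\}$ always holds, we have $0<u<1$ and

$$d^2\ge2\beta u(1-u)\mathsf H(u)+\beta^4 .$$

Let $u_1\le u_2$ be the numbers $u$ and $1-u$. Put $b_l=2\beta u_l\ln(1/u_l)-d^2/u_l$. Then $b_1+b_2\le-4\beta^4$. Also,

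$$b_1\le2\beta\bigl(u_1^2\ln(1/u_1)-u_2^2\ln(1/u_2)\bigr)\le0,$$

because $x\ln(1/x)/(1-x)$ increases on $(0,1)$. Using $1-x^{2\beta}\le2\beta\ln(1/x)$, we obtain

$$\Sigma:=\sum_{l=1}^2\frac{u_l^2-d^2}{u_l^{1+2\beta}}\le1+\sum_{l=1}^2u_l^{-2\beta}b_l\le1+u_2^{-2\beta}(b_1+b_2)\le1-4\beta^4 .$$

The two numbers $u_l^2-d^2$ are $ab$ and $(1-a)(1-b)$. By concavity of $x^{p/2}$,

$$\sum_l(u_l^2-d^2)^{p/2}=\sum_lu_l\Bigl(\frac{u_l^2-d^2}{u_l^{2+2\beta}}\Bigr)^{p/2}\le\Sigma^{p/2}\le1-2p\beta^4\le1-\beta^4 .\qquad\square$$

Only the tests $\{Z>y\}$ were used. It therefore suffices to sort the values of each hypothesis by likelihood ratio and try $K-1$ thresholds.

### 4.3 Optimality of the Constant

For $j\in[K]$, let $z_j$ be the mean of $m'$ on $((j-1)/K,j/K)$. Put $\kappa_K=K^{-1}\sum_jz_j^2$. Since $m'$ is square integrable, $\kappa_K\to\kappa$ as $K\to\infty$.

**Theorem 11.** Let $N,K\ge2$ and $\zeta=2\sqrt{\gamma\ln(eK)}<1$. Then

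$$\chi(N,K,\gamma)\ge(1-\zeta)\frac{\kappa_K}\gamma,\qquad \chi_{\rm plain}(N,K,\gamma)\ge(1-\zeta)\frac{\ln K}\gamma .$$

*Proof.* Apply Cauchy–Schwarz on each side of $u=\lfloor K/2\rfloor/K$. This gives $\kappa_K\ge m(u)^2/(u(1-u))=\mathsf H(u)>1/2$. Put $\omega=\sqrt{2\gamma/\kappa_K}$. By (11), $|\omega z_j|\le\zeta$.

Use two classes with $P_\pm(j)=(1\pm\omega z_j)/K$. Take the pseudo-entropy $G(q)=(1-\sum_iq_i^2)^{1/2}$, which equals $\sqrt{2w_1w_2}$ on these classes. Condition (1) holds because

$$\sum_j\sqrt{P_+(j)P_-(j)}<1-\omega^2\kappa_K/2=1-\gamma .$$

This inequality is strict, so Lemma 1 applies to arbitrarily close rational approximations of $P_\pm$. It therefore suffices to bound the ideal error.

Consider a tree with at most $s$ leaves. At a leaf $\ell=\prod_tA_t$, let $\bar z_t$ be the mean of $z_j$ over $j\in A_t$. Put $V=\mathbb E_0\sum_t\bar z_t^2$.

Under $P_0$, the coordinates remain independent given the leaf. So $\mathbb E_0\bar z_t\bar z_{t'}=0$ for $t\ne t'$, and $\mathbb E_0|\sum_t\bar z_t|\le\sqrt V$. For $|x|\le\zeta$ we have $\ln(1+x)\ge x-x^2/(2(1-\zeta))$. By (2) and Jensen's inequality, the ideal error is at least

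$$\frac12\,\mathbb E_0\min_\pm\prod_t(1\pm\omega\bar z_t)\ge\frac12\exp\Bigl(-\omega\sqrt V-\frac{\gamma V}{(1-\zeta)\kappa_K}\Bigr).\tag{13}$$

Fix all coordinates except the $t$-th. As that coordinate varies, the sets $A_t$ of the leaves reached form a partition of $[K]$. Proposition 14 gives $\mathbb E_0\bar z_t^2\le\mathbb E_0\ln(K/|A_t|)$. Summing over $t$ and using (2), we get $V\le\ln s$.

In a plain tree, each such partition is either trivial or consists of singletons. In that case $V\le(\kappa_K/\ln K)\ln s$. Substituting these two bounds in (13) proves both claims. □

Combining Theorems 5, 7, 10 and 11, and taking $K=\lceil1/\gamma\rceil$ in the last one, we obtain the optimal exponents.

**Corollary 12.** Uniformly over $N\ge2$ and $0<\gamma\le1/10$,

$$\sup_K\chi(N,K,\gamma)=\Theta\Bigl(\frac{\ln^2M}{\gamma\ln\ln M}\Bigr).$$

Moreover, $\sup_K\chi(2,K,\gamma)=(\kappa+o(1))/\gamma$ as $\gamma\to0$.

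## References

[1] A. Bhatt, B. Nazer, O. Ordentlich, and Y. Polyanskiy. Information-distilling quantizers. *IEEE Transactions on Information Theory*, 67, 2021.

[2] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.

[3] L. Breiman, J. H. Friedman, R. A. Olshen, and C. J. Stone. *Classification and Regression Trees*. Wadsworth, 1984.

[4] N. Brukhim, A. Daniely, Y. Mansour, and S. Moran. Multiclass boosting: Simple and intuitive weak learning criteria. arXiv:2307.00642, 2023.

[5] A. Choromanska, K. Choromanski, and M. Bojarski. On the boosting ability of top-down decision tree learning algorithm for multiclass classification. arXiv:1605.05223, 2016.

[6] P. Elias. Error-correcting codes for list decoding. *IEEE Transactions on Information Theory*, 37, 1991.

[7] K. Hatano. Analyses of multi-way branching decision tree boosting algorithms. Tokyo Institute of Technology, May 2001.

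[8] R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28, 2014.

[9] M. Kearns and Y. Mansour. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 58(1):109–128, 1999.

[10] Y. Mansour and D. McAllester. Boosting with multi-way branching in decision trees. In *Advances in Neural Information Processing Systems 12*, pages 300–306, 2000.

[11] A. Pensia, V. Jog, and P.-L. Loh. Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. arXiv:2206.02765, 2022.

[12] J. R. Quinlan. *C4.5: Programs for Machine Learning*. Morgan Kaufmann, 1993.

[13] O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Advances in Neural Information Processing Systems 27*, 2014.

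[14] E. Takimoto and A. Maruoka. On the boosting algorithm for multiclass functions based on information-theoretic criterion for approximation. In *Discovery Science*, LNAI 1532, pages 256–267, 1998.

[15] A. Wald. Sequential tests of statistical hypotheses. *Annals of Mathematical Statistics*, 16, 1945.

## Appendix

**Proposition 13.** Let $R\in[0,2]$ be a random variable with $\mathbb ER\le1$. Suppose that, for some $\beta>0$ and all $y>0$,

$$\Pr[R\ge1+y]\le e^{1-y^2/(4\beta)},\qquad \Pr[R\le1-y]\le\beta+e^{1-y^2/\beta}.$$

Then $\mathbb E(R-1)^2\le28\beta$, and $\mathbb ER^p\le e^{18\beta p^2}$ for all $p\ge0$.

*Proof.* Put $U=(R-1)_+$ and $V=(1-R)_+$. Integrating the tail bounds gives $\mathbb EV^2\le(1+e)\beta\le4\beta$ and $\mathbb Ee^{U^2/(8\beta)}\le1+e\le4$.

We have $pU\le U^2/(16\beta)+4\beta p^2$ and $U^2\le6\beta e^{U^2/(16\beta)}$. Hence

$$\mathbb EU^2e^{pU}\le24\beta e^{4\beta p^2}.$$

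Taking $p=0$ proves the first claim. For the second,

$$\mathbb ER^p\le\mathbb Ee^{p(R-1)}\le1+\frac{p^2}2\,\mathbb E\bigl[V^2+U^2e^{pU}\bigr]\le1+14\beta p^2e^{4\beta p^2}\le e^{18\beta p^2}.\qquad\square$$

**Proposition 14.** Partition $(0,1)$ into sets of measures $u_1,\dots,u_n>0$, on which $m'$ has means $x_1,\dots,x_n$. Then

$$\sum_lu_lx_l^2\le\sum_lu_l\ln(1/u_l).$$

*Proof.* Order the sets so that $x_1\ge\dots\ge x_n$. Put $v_l=u_1+\dots+u_l$, and let $y_l$ be the mean of $m'$ on $(v_{l-1},v_l)$.

Since $m'$ is nonincreasing, the partial sums of $u_l(y_l-x_l)$ are nonnegative, and the full sum is zero. Summation by parts gives $\sum u_lx_l^2\le\sum u_lx_ly_l$. By Cauchy–Schwarz, $\sum u_lx_l^2\le\sum u_ly_l^2$.

Let $\psi(v)=m(v)/v$ be the mean of $m'$ on $(0,v)$. It is nonincreasing, and $\psi(1)=0$. With $A(v)=(1-v)/\ln(1/v)=\int_0^1v^x\,dx$, we have

$$\frac{\psi(v)^2}{\ln^2(1/v)}=A(v)+A(v)^2\,\frac{-\ln(1-v)}v .$$

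The right side increases on $(0,1)$. Therefore $\psi(tv)\le\psi(t)+\psi(v)$ for $t,v\in(0,1]$.

For $l\ge2$, put $t=v_{l-1}/v_l$. Then

$$v_{l-1}\psi(v_{l-1})^2+u_ly_l^2-v_l\psi(v_l)^2=\frac{v_lt}{1-t}\bigl(\psi(tv_l)-\psi(v_l)\bigr)^2\le\frac{v_lt}{1-t}\psi(t)^2=v_l\mathsf H(t).$$

Sum over $l=2,\dots,n$. The left sides add up to $\sum_lu_ly_l^2$. By the chain rule for entropy, the right sides add up to $\sum_lu_l\ln(1/u_l)$. □
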